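# A Short Proof of Convergence for Multiagent Learning with Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Hines and Larson that their learning algorithm, FRAME, converges almost surely to the set of Nash equilibria in every finite game, whatever advice its experts give. The proof is one inequality about one turn of play. The expected decrease in regret tends to zero, yet it is bounded below by a quantity that does not depend on time and vanishes only if the limiting regret is zero. The same argument covers adaptive-FRAME. It also gives the companion result for play without resets, whose original statement needs a small correction.

## 1. Introduction

Whether agents who play a game repeatedly can learn an equilibrium is a basic question in both game theory and AI. Several positive answers rely on random experimentation with new strategies (see, for example, [1, 2]). The FRAME algorithm of Hines and Larson [3, 4] adds *experts* who suggest strategies. Their main theorem, Proposition 2 of [4], says that no expert can prevent convergence to the set of Nash equilibria.

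The original proof has two stages. It first analyzes local moves, using two lemmas, an intermediate proposition and estimates on step sizes. It then treats random resets, using a sequence of successive halvings of the regret and a measure-theoretic appendix.

In this paper we replace both stages by a single inequality, Equation 4. We keep the full generality of the theorem: any number of agents and actions, degenerate games, arbitrary experts and arbitrary search radii. Apart from elementary integration, we use only Nash's existence theorem. The original proof also needs that theorem, and convergence implies it.

Section 2 fixes notation. Section 3 describes FRAME, compares our argument with earlier ones and gives the proofs. The main proof, in Section 3.4, can be read without Section 3.3. Section 4 treats adaptive-FRAME, and Section 5 concludes.

## 2. Background

This section collects the facts we need about stage games, regret and repeated play.

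### 2.1 Stage Games

A *stage game* has agents $1,\ldots,n$. Agent $i$ has a finite action set $A_i$ and a utility $u_i:A_1\times\cdots\times A_n\to\mathbb R$. Let $\Sigma_i$ be the simplex of distributions on $A_i$, and let $\Sigma=\Sigma_1\times\cdots\times\Sigma_n$ be the set of *joint strategies*. Utilities extend multilinearly to $\Sigma$. We measure distance in the maximum norm, and "open" means open relative to $\Sigma$.

Let $\mu$ be the uniform distribution on $\Sigma$. Every nonempty open set has positive measure, because it contains a shrunken copy $(1-\lambda)\sigma+\lambda\Sigma$ of $\Sigma$, which has measure $\lambda^{\dim\Sigma}>0$. Write $f^+=\max(f,0)$. For continuous $f$ and open $V$, the set $V\cap\{f>0\}$ is open, and so

$$\int_V f^+\,d\mu=0\quad\Longrightarrow\quad f\le 0\ \text{ everywhere on } V. \tag{1}$$

### 2.2 Regret

**Definition 1** *The regret of agent $i$ at $\sigma$, and the overall regret, are*

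$$r_i(\sigma)=\max_{a_i\in A_i}u_i(a_i,\sigma_{-i})-u_i(\sigma),\qquad r(\sigma)=\max_i r_i(\sigma),$$

*where $\sigma_{-i}$ lists the other agents' strategies. We call $\sigma$ a Nash equilibrium if $r(\sigma)=0$, and an $\epsilon$-Nash equilibrium if $r(\sigma)\le\epsilon$. We call it critical if $r(\sigma)>0$ and at least two agents have regret $r(\sigma)$.*

These functions are nonnegative. As maxima of finitely many polynomials, they are continuous and bounded on $\Sigma$. Nash's theorem [6] states that every finite game has a joint strategy $\sigma^*$ with $r(\sigma^*)=0$.

### 2.3 Repeated Games

The agents play the stage game at turns $t=0,1,\ldots$, using joint strategies $\sigma^t$. We write $R_t=r(\sigma^t)$. Play *converges to the set of Nash equilibria* if $R_t\to0$. In words, for each $\epsilon>0$ all sufficiently late joint strategies are $\epsilon$-Nash equilibria. By compactness, the distance from $\sigma^t$ to the set of equilibria then tends to zero.

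## 3. FRAME

We recall the algorithm and related work in Section 3.1, state its properties in Section 3.2, and prove them in Sections 3.3 and 3.4.

### 3.1 Introduction

FRAME descends from the regret testing procedures of Foster and Young [1] and Germano and Lugosi [2]. Its parameters are consultation probabilities $p_i\in[0,1)$, a reset probability $\eta\in[0,1]$ and a positive radius function $d$. A *search region* $B(\sigma_i,\delta)\subseteq\Sigma_i$ contains every strategy within distance $\delta$ of $\sigma_i$. Experts may randomize and may use the whole history. All rules are understood to be measurable.

**Algorithm 1** FRAME [4]. Draw $\sigma^0$ from $\mu$. At each turn $t$:

1. Each agent $i$ independently, with probability $p_i$, asks its expert for a candidate $\beta_i^t$. If it does not ask, or if the advice lies outside $B(\sigma_i^t,d(R_t))$, it draws $\beta_i^t$ uniformly from that region.
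2. Let $\hat\sigma^t=\beta^t$ if $r(\beta^t)<R_t$, and $\hat\sigma^t=\sigma^t$ otherwise.
3. Draw $\tau^t$ from $\mu$ and $x^t$ uniformly from $[0,1]$, independently of each other and of everything so far. If $x^t<\eta$ and $r(\tau^t)<R_t/2$, *reset* to $\sigma^{t+1}=\tau^t$. Otherwise let $\sigma^{t+1}=\hat\sigma^t$.

Once the regret is zero no move is accepted, so we may set $d(0)=1$ and let the algorithm run forever. Regret never increases, and so $R_t$ has a limit $R_\infty\ge0$ on every run.

Seen this way, FRAME is a random search for a minimum of $r$. The simplest earlier method we know for such searches is the hitting argument of Solis and Wets [11] (see also [7, Section 2.2]). For each tolerance $\epsilon$, one chooses a target set and bounds the chance of sampling it. An infinite product or the Borel–Cantelli lemma shows that the target is eventually hit. One then intersects these events over a sequence of tolerances.

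Our main proof examines a single turn, and needs no tolerances, target sets or products over time. With resets the hitting argument is also short, so the saving over it is modest. The saving is larger without resets. There the natural target depends on the random limit of play, which calls for a countable family of targets and a conditional hitting argument for each. We need neither.

The ingredients of our argument are known. Ombach [8], Radwański [9] and Tarłowski [12] study stochastic search through Lyapunov functions for dynamical systems on probability measures. We share with this work the idea of following the expected objective value, but use none of its machinery. Summing expected decreases is standard in stochastic approximation [10], and our integrals are a form of *expected improvement* [5]. Our contribution is the reduction of FRAME's guarantees to these elementary steps.

### 3.2 Theoretical Properties

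We number the two propositions as in [4]. The first describes play without resets.

**Proposition 1** *Let $\eta=0$. Almost surely, if $\sigma^t$ converges to some $\sigma^\infty$, then at least one of the following holds:*

1. *$\sigma^\infty$ is a Nash equilibrium;*
2. *$\sigma^\infty$ is critical;*
3. *$R_\infty>0$ and $d(R_t)\to0$.*

**Proof:** See Section 3.3. □

Call $d$ *regular* if it is bounded away from zero on each compact subinterval of $(0,\infty)$. Every positive function that is continuous or monotone is regular. For regular $d$ the third case is impossible, since $R_t\in[R_\infty,R_0]$, and we obtain the two cases stated in [4]. That paper allows every positive $d$, and in that generality the example below shows that the third case is needed.

The second proposition is the main theorem. It needs no correction.

**Proposition 2** *Let $\eta>0$. For every finite game, all experts and every positive $d$, we have $R_t\to0$ almost surely.*

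**Proof:** See Section 3.4. □

#### 3.2.1 Example

Give agent 1 two actions, with utilities 0 and 1, and give agent 2 a single action. If $z$ is the probability of agent 1's worse action, then $r_1=z$ and $r_2=0$. Let $\eta=0$, let the search regions be balls, and set

$$d(z)=\tfrac12\left|z-\tfrac12\right|\quad\text{for } z>0,\ z\ne\tfrac12,\qquad d(\tfrac12)=1.$$

From any $z>\frac12$, every candidate also exceeds $\frac12$. With probability $\frac12$ play starts above $\frac12$, and $z$ then decreases to a limit of at least $\frac12$. This limit is neither a Nash equilibrium nor critical.

### 3.3 Proof of Proposition 1

**Proof:** Let $B_t=\prod_i B(\sigma_i^t,d(R_t))$ and $q=\prod_i(1-p_i)>0$. Given the history, with probability $q$ nobody consults an expert. In that case $\beta^t$ is uniform on $B_t$, where its density with respect to $\mu$ is $1/\mu(B_t)\ge1$. Since $R_t-R_{t+1}=(R_t-r(\beta^t))^+$,

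$$\mathbb E R_t-\mathbb E R_{t+1}\ \ge\ \mathbb E\left[q\int_{B_t}(R_t-r)^+\,d\mu\right].$$

The left sides sum to at most $\mathbb E R_0<\infty$. Hence, almost surely,

$$\sum_{t\ge0}q\int_{B_t}(R_t-r)^+\,d\mu<\infty. \tag{2}$$

Fix a run on which Equation 2 holds, $\sigma^t\to\sigma^\infty$, and cases 1 and 3 both fail. Then $R_\infty=r(\sigma^\infty)>0$, and there is a $\delta>0$ with $d(R_t)\ge2\delta$ infinitely often. The open ball $V$ of radius $\delta$ about $\sigma^\infty$ therefore lies in infinitely many $B_t$. Each corresponding term of Equation 2 is at least $q\int_V(R_\infty-r)^+\,d\mu$, so this integral is zero. By Equation 1, $r\ge R_\infty$ throughout $V$. In words, $\sigma^\infty$ is a local minimum of regret.

Suppose that only one agent $i$ has regret $R_\infty$ at $\sigma^\infty$. Replace $\sigma_i^\infty$ by $(1-\lambda)\sigma_i^\infty+\lambda b_i$, where $b_i$ is a best response to $\sigma^\infty_{-i}$. By linearity, agent $i$'s regret becomes $(1-\lambda)R_\infty$. For small $\lambda>0$ the new joint strategy lies in $V$, and by continuity the other regrets stay below $R_\infty$. This contradicts $r\ge R_\infty$ on $V$, so $\sigma^\infty$ is critical. □

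### 3.4 Proof of Proposition 2

**Proof:** If $x^t<\eta$, then $R_{t+1}\le2r(\tau^t)$. Indeed, either the reset occurs and $R_{t+1}=r(\tau^t)$, or it is refused and $R_{t+1}\le R_t\le2r(\tau^t)$. Since regret never increases, it follows that

$$R_t-R_{t+1}\ \ge\ \mathbf 1_{\{x^t<\eta\}}\,\bigl(R_t-2r(\tau^t)\bigr)^+. \tag{3}$$

The variables $x^t$, $\tau^t$ and $R_t$ are independent. Taking expectations, and then using $R_t\ge R_\infty$, gives

$$\mathbb E R_t-\mathbb E R_{t+1}\ \ge\ \eta\,\mathbb E\int_\Sigma(R_t-2r)^+\,d\mu\ \ge\ \eta\,\mathbb E\int_\Sigma(R_\infty-2r)^+\,d\mu. \tag{4}$$

The left side tends to zero, because $\mathbb E R_t$ is nonincreasing and bounded. The right side does not depend on $t$, so it is zero. Thus, almost surely, the last integral vanishes, and Equation 1 gives $R_\infty\le2r(\sigma)$ for every $\sigma\in\Sigma$. Taking $\sigma$ to be a Nash equilibrium gives $R_\infty=0$. □

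## 4. Adaptive-FRAME

Adaptive-FRAME [4] makes two changes to Algorithm 1. First, each agent chooses among several experts, with probabilities that depend on the history. One of them, the *Naive Expert*, samples the search region uniformly. Second, the reset test becomes $r(\tau^t)<r(\hat\sigma^t)/2$. Let $q_t$ be the probability, given the history, that all agents choose the Naive Expert at turn $t$.

**Proposition 3** *For adaptive-FRAME the following hold almost surely.*

1. *If $\eta>0$, then $R_t\to0$, however the experts are chosen.*
2. *If $\eta=0$, $d$ is regular, $\sum_t q_t=\infty$ and $\sigma^t\to\sigma^\infty$, then $\sigma^\infty$ is a Nash equilibrium or is critical.*

**Proof:** Regret still never increases. If $x^t<\eta$ and the reset is refused, then $R_{t+1}=r(\hat\sigma^t)\le2r(\tau^t)$. So Equation 3 holds, and the proof in Section 3.4 gives the first claim.

For the second, the derivation of Equation 2 applies with $q_t$ in place of $q$. If $R_\infty>0$, regularity gives $\inf_t d(R_t)>0$, so some open ball $V$ about $\sigma^\infty$ lies in $B_t$ for all large $t$. Since $\sum_t q_t=\infty$, this forces $\int_V(R_\infty-r)^+\,d\mu=0$. The rest of Section 3.3 is unchanged. □

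Equation 40 of [4] asks that each agent's probabilities of choosing the Naive Expert have infinite sum. With resets, Proposition 3 shows that this is unnecessary.

Without resets, the condition must be imposed jointly, as we have done. To see this, give each of two agents two actions, worth 0 and 1 to that agent regardless of the other's play, and let $d\equiv1$. Let the agents take turns using the Naive Expert, while the other consults an expert that recommends the worse action. Every candidate has regret 1, so play stays at $\sigma^0$. Almost surely the two regrets at $\sigma^0$ differ, so it is neither an equilibrium nor critical.

## 5. Conclusion

We have derived the convergence guarantees of FRAME from the expected decrease in regret during one turn.

- With resets, the limiting regret is at most twice the regret of any joint strategy, and so it is zero.
- Without resets, a limit of play is a local minimum of regret unless the search radii tend to zero. Such a minimum is an equilibrium or is critical.

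The proofs use no property of the experts. They therefore do not explain the speedups from good advice observed in [4], and a natural next step is to bound the extra expected decrease that a particular expert provides.
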